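# A Signal Dependent Threshold for Sparse Recovery under the Restricted Isometry Property: Pruned Orthogonal Least Squares and a Conditional Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which $K$-sparse signals can be recovered from every normalized dictionary whose Restricted Isometry Constant of order $K$ is at most a given $\delta<1$. Let $w_k$ be the energy left after removing the $k$ largest coefficients, divided by the energy of the next one. We prove that Orthogonal Least Squares (OLS) with a pruning step recovers the signal in polynomial time if $w_k\le c(1-\delta)\big(K-k+(1-\delta)K\big)$ for all $k$, where $c$ is an absolute constant. For fixed $\delta$ and large $K$, this allows a dynamic range independent of $K$, whereas the known condition for OLS forces an exponential one when the isometry constant is at least $1/2$. Under an unproved planted sparse vector hypothesis, for which we give low-degree evidence, and for $\delta$ close to one, no polynomial-time algorithm can improve our condition by more than a constant factor. Without any hypothesis, we also locate the threshold for uniqueness up to a logarithmic factor. Support recovery persists under bounded noise when the smallest coefficient is large enough.

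**Index Terms**—Sparse recovery, orthogonal least squares (OLS), Restricted Isometry Property (RIP), decaying signals, computational lower bounds

## I. INTRODUCTION

Consider a vector $\mathbf x\in\mathbb C^N$ with $K$ nonzero entries, observed through
$$\mathbf y=\mathbf A\mathbf x, \tag{1}$$
where the columns (atoms) of the dictionary $\mathbf A\in\mathbb C^{m\times N}$ have unit norm. The Restricted Isometry Constant (RIC) $\delta_K$ [1] is the least number such that
$$(1-\delta_K)\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le(1+\delta_K)\|\mathbf z\|_2^2$$
for all $\mathbf z$ with at most $K$ nonzero entries.

Guarantees that cover all signals need either a small RIC or a RIC of high order. Orthogonal Least Squares (OLS) [2] succeeds in $K$ iterations if $\delta_{K+1}<1/\sqrt K$ and $K\ge4$ [3]. Basis pursuit succeeds if $\delta_K<1/3$ [4]. A constant $\delta$ close to one can be tolerated at orders proportional to $K/(1-\delta)$ [5], [6].

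Some such restriction is unavoidable. The $2K$ vertices of a regular simplex form a dictionary with $\delta_K<1/2$, and they sum to zero. Two different $K$-sparse signals then give the same observation. Moreover, no signal with $K$ positive entries is the unique solution of basis pursuit on this dictionary, whatever its magnitudes.

Uneven magnitudes are known to help greedy and support detection methods [7]–[10]. To measure them, sort the nonzero magnitudes as $\xi_1\ge\dots\ge\xi_K$ and set, for $0\le k<K$,
$$t_k^2=\sum_{i>k}\xi_i^2,\qquad w_k=\frac{t_k^2}{\xi_{k+1}^2},\qquad \cos^2\Phi=\frac1{\max_k w_k}, \tag{2}$$
with $t_K=0$. Roughly, $w_k\in[1,K-k]$ counts the remaining coefficients that are comparable to $\xi_{k+1}$. Bosse [11] introduced $\cos\Phi$ and proved that OLS succeeds if
$$\cos\Phi>\frac{\delta_K+\delta_{K+1}}{1+\delta_K\delta_{K+1}}. \tag{3}$$
This condition is meaningful for every RIC below one, which led him to ask which signals can be reconstructed for given RICs. It is, however, demanding. If $\delta_K\ge1/2$, it implies $t_{k+1}\le\frac35t_k$, so the dynamic range $\xi_1/\xi_K$ must be exponential in $K$.

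We address this question for arbitrary decoders and for efficient ones. Let $\delta_K\le\delta<1$ and $\gamma=1-\delta$.

1. OLS with a pruning step recovers $\mathbf x$ in polynomial time if $w_k\le\gamma(K-k+\gamma K)/1520$ for every $k$ (Theorem 1). In particular, it suffices that $\cos\Phi\ge39/(\gamma\sqrt K)$.
2. Uniqueness on all such dictionaries is governed by $\gamma K\cos^2\Phi$, up to a factor logarithmic in $1/\gamma$ (Theorem 2, whose negative part assumes $K\ge18$ and $N\ge2K$).
3. Under a planted sparse vector hypothesis, and for $\delta$ close to one, the condition in item 1 is optimal among polynomial-time algorithms up to an absolute constant (Theorem 3).

In terms of $K\cos^2\Phi$ alone, uniqueness therefore starts near $1/\gamma$, while efficient recovery, under the hypothesis, starts near $1/\gamma^2$. Our constants are large and not optimized, so (3) remains the better condition for small $K$.

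The closest lower bounds that we know of concern other tasks. Lin, Mirrokni and Woodruff [12] show, under a Small-Set Expansion hypothesis, that the sparsity of an approximate least squares solution must grow almost linearly with the restricted condition number. The papers [13], [14] reduce negatively spiked sparse PCA to prediction in sparse regression. We share with them the idea of hiding a sparse linear dependence among the atoms. Here, the instance must in addition have a two-sided RIC bounded away from one and a prescribed decay.

Section II describes the algorithm, and Section III gives the bounds used to analyze it. Section IV contains the three results above. Section V treats bounded noise.

*Notations:* $S$ is the support of $\mathbf x$, and $\mathbf a_i$ is the $i$-th atom. The rank of an index of $S$ is its position in the order used in (2), with ties broken arbitrarily. $\mathbf A_T$ and $\mathbf x_T$ are restrictions to a set $T$, and $\mathbf P_T^\perp$ is the projector onto $\operatorname{span}(\mathbf A_T)^\perp$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf e_j$ for the canonical vectors and $\mathbf 1$ for the all-ones vector. The norm of $\mathbf h$ after deletion of its $s$ largest entries is $\sigma_s(\mathbf h)$. Finally,
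$$\lambda_R=\min_{1\le|T|\le R}\lambda_{\min}(\mathbf A_T^H\mathbf A_T),$$
so that $\lambda_K\ge1-\delta_K$.

## II. THE PRUNED OLS ALGORITHM

Given a set $U$ and the residual $\mathbf r=\mathbf P_U^\perp\mathbf y$, an OLS iteration adds to $U$ an index in
$$\arg\max_{i\notin U}\frac{|\langle\mathbf a_i,\mathbf r\rangle|}{\|\mathbf P_U^\perp\mathbf a_i\|}. \tag{4}$$
This decreases $\|\mathbf r\|^2$ by the square of the maximum.

When the RIC is large, (4) may select wrong atoms. We allow this and discard them later. The operation $\mathrm{Cycle}(T,s,L)$ has three steps.

1. Starting from $U=T$, perform $L$ OLS iterations. Stop earlier if the residual vanishes or no atom is left.
2. Compute the least squares estimate $\mathbf z$ supported on $U$.
3. Return the $s$ indices of $U$ with largest $|z_i|$, or all of $U$ if $|U|\le s$.

> **Algorithm 1: pruned OLS**
>
> **Data:** $\mathbf y,\mathbf A,K$, and a bound $\delta=1-\gamma$ on $\delta_K$
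>
> $R\leftarrow K+\lfloor\gamma(K-1)/2\rfloor$, $\ J\leftarrow\lceil\log_3(16\sqrt K)\rceil$, $\ T\leftarrow\emptyset$
>
> **for** $s=1,\dots,K$ **do**
>
> $\qquad L_s\leftarrow\lfloor(R-s)/2\rfloor$
>
> $\qquad$ repeat $J$ times: $T\leftarrow\mathrm{Cycle}(T,s,L_s)$
>
> **Result:** $\hat S=T$ and the least squares estimate $\hat{\mathbf x}$ supported on $T$

The algorithm performs $O(K^2\log K)$ OLS iterations. Its ingredients are familiar: expansion followed by pruning is used in [15]–[17], and a gradually increasing sparsity level in [17], [18]. The schedule $L_s$ is chosen so that the analysis never needs a lower eigenvalue bound on more than $R$ atoms. This order is only slightly larger than $K$.

## III. BOUNDS ON ONE CYCLE OF THE ALGORITHM

A lower bound of order $K$ persists at slightly higher orders. The following is a one-sided form of a standard comparison between RICs [19, Ch. 6].

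**Lemma 1.** *If $R\ge K\ge2$, then $1-\lambda_R\le(1-\lambda_K)\frac{R-1}{K-1}$.*

*Proof.* Let $|T|=R'\in[K,R]$ and $\mathbf H=\mathbf A_T^H\mathbf A_T-\mathbf I$. This matrix has zero diagonal. Average the inequality $\mathbf z_Q^H\mathbf H_{QQ}\mathbf z_Q\ge-(1-\lambda_K)\|\mathbf z_Q\|^2$ over all $K$-subsets $Q$ of $T$. This gives
$$\frac{K(K-1)}{R'(R'-1)}\,\mathbf z^H\mathbf H\mathbf z\ge-(1-\lambda_K)\frac K{R'}\|\mathbf z\|^2,$$
and the claim follows. $\square$

Next, a set of missed coefficients with small energy behaves like a very sparse vector, whatever its cardinality. Bounds on the $\ell_1/\ell_2$ ratio of subvectors were also used in [9].

**Lemma 2.** *Let $1\le s\le K$, and suppose that $w_k\le\omega$ for all $k\ge s-1$. If $M\subset S$ and $\|\mathbf x_M\|\le2t_{s-1}$, then*
$$\|\mathbf x_M\|_1^2\le8\omega\|\mathbf x_M\|^2 .$$

*Proof.* Let $M_1$ contain the indices of $M$ with rank at most $s$, and let $M_2=M\setminus M_1$. Since $|M_1|\le4t_{s-1}^2/\xi_s^2\le4\omega$, we have $\|\mathbf x_{M_1}\|_1\le2\sqrt\omega\,\|\mathbf x_{M_1}\|$.

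List the magnitudes on $M_2$ by increasing rank as $m_1,m_2,\dots$, and put $\rho_j^2=\sum_{i\ge j}m_i^2$. By (2), $\rho_j\le\sqrt\omega\,m_j$. Hence
$$m_j=\frac{\rho_j^2-\rho_{j+1}^2}{m_j}\le2\sqrt\omega\,(\rho_j-\rho_{j+1}).$$
Summing over $j$ gives $\|\mathbf x_{M_2}\|_1\le2\sqrt\omega\,\|\mathbf x_{M_2}\|$. To conclude, use $\|\mathbf x_{M_1}\|+\|\mathbf x_{M_2}\|\le\sqrt2\,\|\mathbf x_M\|$. $\square$

Under such a bound, a cycle contracts the missed energy. We include noise for later use.

**Lemma 3.** *Let $\|\mathbf y-\mathbf A\mathbf x\|\le\epsilon$, $|T|\le s\le K$, $L\ge1$ and $0<\lambda\le\lambda_{s+2L}$. Suppose that*
$$\|\mathbf x_M\|_1^2\le\frac{\lambda L}{19}\|\mathbf x_M\|^2\quad\text{for all }M\subset S\setminus T. \tag{5}$$
*Then $T'=\mathrm{Cycle}(T,s,L)$ satisfies*
$$\|\mathbf x_{S\setminus T'}\|\le t_s+\frac13\|\mathbf x_{S\setminus T}\|+\frac{3\epsilon}{\sqrt\lambda}. \tag{6}$$

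*Proof.* See Appendix A. $\square$

The union of $S$ with the selected atoms may be linearly dependent. Lemma 3 does not require a lower eigenvalue bound on this union.

## IV. EXACT RECOVERY AND ITS LIMITS IN THE NOISE FREE CASE

**Theorem 1.** *Let $\delta_K\le\delta<1$ and $\gamma=1-\delta$. In the model (1), Algorithm 1 returns $\mathbf x$ provided that*
$$w_k\le\frac{\gamma\,(K-k+\gamma K)}{1520}\qquad\text{for all }0\le k<K. \tag{7}$$
*In particular, it returns $\mathbf x$ if*
$$\gamma^2K\cos^2\Phi\ge1520. \tag{8}$$

*Proof.* We prove that $\hat S=S$ under the weaker assumption $\|\mathbf y-\mathbf A\mathbf x\|\le\epsilon$ with $51\epsilon\le\sqrt\gamma\,\xi_K$.

Set $\lambda=\gamma/2$. Lemma 1 gives $1-\lambda_R\le\delta(1+\gamma/2)\le1-\gamma/2$. Since $s+2L_s\le R$, we have $\lambda_{s+2L_s}\ge\lambda$ for every $s$. We also have $3\epsilon/\sqrt\lambda\le\xi_K/12$.

As $w_{K-1}=1$, condition (7) implies $\gamma K\ge1519$. Therefore
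$$L_s\ge\frac{K-s+1}2+\frac{\gamma K}4-\frac74\ge\frac{K-s+1+\gamma K}5 .$$
Put $\omega_s=\gamma(K-s+1+\gamma K)/1520$. Then $w_k\le\omega_s$ for all $k\ge s-1$, and $8\omega_s\le\lambda L_s/19$.

Write $u=\|\mathbf x_{S\setminus T}\|$. We show by induction that $u\le2t_s$ at the end of stage $s$. Initially, $u=t_0$.

During stage $s$, suppose that $u\le2t_{s-1}$ before a cycle. Lemma 2 gives (5), so the value $u'$ after the cycle satisfies
$$u'\le t_s+\frac u3+\frac{\xi_s}{12}. \tag{9}$$
Both $t_s$ and $\xi_s$ are at most $t_{s-1}$, so again $u'\le2t_{s-1}$. Thus (9) applies to all $J$ cycles of the stage. Since $t_{s-1}\le\sqrt K\,\xi_s$, the stage ends with
$$u\le\frac32\Big(t_s+\frac{\xi_s}{12}\Big)+3^{-J}\,2\sqrt K\,\xi_s\le\frac32t_s+\frac{\xi_s}4 .$$
If $t_s\ge\xi_s/2$, this is at most $2t_s$. Otherwise $u<\xi_s$. In that case $T$ contains every index of rank at most $s$, and $u\le t_s$. This completes the induction.

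For $s=K$ we obtain $u=0$. Since $|T|\le K$, it follows that $T=S$. When $\epsilon=0$, least squares on $S$ returns $\mathbf x$. $\square$

Only the lower inequality in the definition of the RIC was used.

### A. How much decay is sufficient

Suppose that $\xi_i/\xi_{i+1}\ge\alpha>1$ for all $i$. Then $w_k\le1/(1-\alpha^{-2})$, and (8) holds when
$$1-\alpha^{-2}\ge\frac{1520}{\gamma^2K}.$$
For fixed $\delta$, a rate $\alpha=1+O(1/K)$ is thus enough. When $\delta_K=\delta_{K+1}=\delta$, the rate required in [11, Lemma 5] is $\alpha>(1+\delta^2)/(1-\delta^2)$, for every $K$.

Condition (7) requires less decay among the large coefficients than (8) does. For example, let $\gamma^2K\ge3040$ and $\xi_i^2=(K-i+1+\gamma K)^P$ with $P=3040/\gamma$. Comparison with an integral gives $w_k\le1+(K-k+\gamma K)/P$, which implies (7). The dynamic range of this signal is at most $(2/\gamma)^{1520/\gamma}$, independently of $K$ and $N$.

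### B. The limit for arbitrary decoders

**Theorem 2.** *Let $\mathbf x$ have $K$ nonzero entries.*

*(i) If $K\ge18$ and $N\ge2K$, there is a dictionary with*
$$1-\delta_K\ge\frac1{10K\cos^2\Phi}$$
*on which $\mathbf x$ and a different $K$-sparse vector give the same observation.*

*(ii) If $\delta_K\le1-\gamma$ with $\gamma>0$, and*
$$\gamma K\cos^2\Phi>10+4\log_2(1/\gamma), \tag{10}$$
*then $\mathbf x$ is the only solution of (1) with at most $K$ nonzero entries.*

*Proof.* See Appendix B. $\square$

Consider a sequence of signals with $K\to\infty$ and $N\ge2K$. By Theorem 2, the following two statements are equivalent:

- $K\cos^2\Phi\to\infty$.
- For every fixed $\delta<1$, the signals are eventually the unique $K$-sparse solutions on all dictionaries with $\delta_K\le\delta$.

By Theorem 1, Algorithm 1 eventually recovers every such sequence.

### C. The limit for efficient decoders

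Conditions (8) and (10) differ by a factor of about $1/\gamma$. We now show that, under a hardness hypothesis, this factor cannot be removed. Algorithms may be randomized, and they use exact arithmetic operations, square roots and comparisons on real numbers.

Fix an integer $q\ge1$. Let $\mathbf v\in\mathbb R^n$ have independent entries, each uniform on $[1,2]$ with probability $1/(3q)$ and zero otherwise. Their mean is $1/(2q)$. Let $d=\lfloor n/\ln n\rfloor$, and let $\mathbf G$ be an independent $n\times d$ matrix of independent $\mathcal N(0,1)$ entries. Define
$$\bar{\mathbf v}=\mathbf v-\frac1{2q}\mathbf 1,\qquad V=\operatorname{span}(\bar{\mathbf v},\mathbf G). \tag{11}$$

**Hypothesis 1.** *For every fixed $q$, any polynomial-time algorithm that receives the orthogonal projector onto $V$ outputs $\mathbf v$ with probability tending to zero as $n\to\infty$.*

Mao and Wein [20] conjecture hardness of this problem for Bernoulli–Gaussian vectors of fixed density, already when $d$ exceeds $\sqrt n$ by a polylogarithmic factor. Hypothesis 1 uses a centered nonnegative law instead, and we do not derive it from their conjecture. As in [20], the nonzero values are continuous, so the known lattice attacks on discrete planted vectors do not apply.

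The hypothesis is supported by the same kind of evidence as that conjecture. Let
$$\mathbf Y=\big[\bar{\mathbf v}/\sqrt{\operatorname{Var}v_1},\ \mathbf G\big]\,\mathbf O,$$
where $\mathbf O$ is an independent, uniformly distributed orthogonal matrix. The columns of $\mathbf Y$ span $V$. Let $\mathbf Y_0$ be a standard Gaussian matrix of the same size.

**Lemma 4.** *Fix $q$ and let $\Delta=o(n/\ln^3n)$. The supremum of $\mathbb Ef(\mathbf Y)/\sqrt{\mathbb Ef(\mathbf Y_0)^2}$ over nonzero polynomials $f$ of degree at most $\Delta$ is $1+o(1)$.*

*Proof.* See Appendix D. $\square$

In this sense, polynomials of almost linear degree cannot even detect the planted vector.

**Theorem 3.** *Assume Hypothesis 1. There are absolute constants $C$ and $\delta_0<1$ with the following property. Fix $\delta\in[\delta_0,1)$ and $\tau\in[0,1/2]$, and let $\gamma=1-\delta$. No polynomial-time algorithm, given $(\mathbf A,\mathbf A\mathbf x,K)$, returns $\mathbf x$ with probability at least $2/3$ for all dictionaries with $\delta_{K+1}\le\delta$ and all signals such that*
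$$w_k\le C\gamma(\tau+\gamma)K\ \text{ for all }k,\qquad w_k\le2\ \text{ whenever }K-k\le\tau K. \tag{12}$$

*Proof.* See Appendix C. $\square$

For large $K$, the signals in (12) satisfy $w_k\le C\gamma(K-k+\gamma K)$ for every $k$. This is (7) with a different constant. The parameter $\tau$ shows that the dependence on $k$ is also correct: the bound of (7) at rank $(1-\tau)K$ cannot be exceeded by a large factor, even if the signal decays quickly afterwards.

For $\tau=0$, the hard signals satisfy $\gamma K\cos^2\Phi\ge1/(C\gamma)$, which implies (10) when $\gamma$ is small. The hard instances are then noiseless, have a unique $K$-sparse solution, and have a RIC bounded away from one.

## V. SUPPORT RECOVERY IN PRESENCE OF BOUNDED NOISE

**Theorem 4.** *Let $\delta_K\le\delta<1$, let (7) hold with $\gamma=1-\delta$, and suppose that $\|\mathbf y-\mathbf A\mathbf x\|\le\epsilon$. If*
$$\min_{i\in S}|x_i|\ge\frac{51\,\epsilon}{\sqrt{1-\delta}}, \tag{13}$$
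*then Algorithm 1 returns $\hat S=S$, and $\|\hat{\mathbf x}-\mathbf x\|\le\epsilon/\sqrt{1-\delta}$.*

*Proof.* The equality $\hat S=S$ was established in the proof of Theorem 1. The error bound follows from $\|\mathbf A_S^\dagger\|\le(1-\delta)^{-1/2}$. $\square$

Condition (13) is necessary up to its constant. Take a dictionary that is orthonormal except for two atoms with inner product $\delta$. Let one of these carry the smallest coefficient, and let the other lie outside $S$. Moving the coefficient from the first to the second changes the observation by $\xi_K\sqrt{2(1-\delta)}$. Hence no decoder can always distinguish the two supports when $\xi_K\le\sqrt2\,\epsilon/\sqrt{1-\delta}$.

## VI. CONCLUSION

For every bound $\delta<1$ on the RIC of order $K$, pruned OLS recovers all signals that satisfy the decay condition (7). For large $K$, this condition allows a dynamic range independent of the dimensions. The parameter $\cos\Phi$, which arose in [11] from an analysis of the OLS selection rule, also determines up to a logarithmic factor when the sparse solution is unique on all such dictionaries. Under Hypothesis 1 and for $\delta$ close to one, (7) is the limit of polynomial-time recovery up to a constant. It remains open to find sharp constants and to derive this converse from a worst-case assumption.

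## APPENDIX A
## PROOF OF LEMMA 3

Let $U$ and $\mathbf z$ be as in the definition of a cycle. Put $\mathbf h=\mathbf x-\mathbf z$, $u=\|\mathbf x_{S\setminus T}\|$ and $b=\|\mathbf x_{S\setminus T}\|_1$. Since $\lambda_{s+2L}>0$, every step of the cycle is well defined.

*Step 1: the residual.* We use the classical greedy rate argument [21]. Let $\mathbf r_j$ be the residual after $j$ iterations, and let $\mathbf r$ be the final one. We claim that
$$\|\mathbf r\|\le\epsilon+b/\sqrt L. \tag{14}$$
We have $\|\mathbf r_0\|\le b+\epsilon$. The claim is immediate if $b=0$, if the iterations stop early, or if some $\|\mathbf r_j\|\le\epsilon$.

Otherwise, put $g_j=(\|\mathbf r_j\|-\epsilon)/b\in(0,1]$. Since $\mathbf r_j$ is orthogonal to the atoms of $T$,
$$\|\mathbf r_j\|^2=\langle\mathbf r_j,\mathbf y\rangle\le b\max_i|\langle\mathbf a_i,\mathbf r_j\rangle|+\epsilon\|\mathbf r_j\|.$$
The denominators in (4) are at most one, so $\|\mathbf r_{j+1}\|^2\le(1-g_j^2)\|\mathbf r_j\|^2$. Taking square roots and subtracting $\epsilon$ gives $g_{j+1}\le g_j\sqrt{1-g_j^2}$. Hence $g_{j+1}^{-2}\ge g_j^{-2}+1$, which proves (14). Together with (5), this gives
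$$\|\mathbf A\mathbf h\|\le\|\mathbf r\|+\epsilon\le\sqrt{\lambda/19}\;u+2\epsilon. \tag{15}$$

*Step 2: the coefficients.* The vector $\mathbf h$ may have more than $s+2L$ nonzero entries. We sparsify it by Maurey's sampling method, as in the transfer principle of [22].

Let $M=S\setminus U$ and $b'=\|\mathbf x_M\|_1$. Then $\mathbf h$ is supported on $U\cup M$, and $\mathbf h_M=\mathbf x_M$. Form $\tilde{\mathbf h}$ from $\mathbf h$ by replacing its part on $M$ with the average of $L$ independent random vectors. Each of these equals $b'\frac{x_j}{|x_j|}\mathbf e_j$ with probability $|x_j|/b'$, for $j\in M$. If $M$ is empty, take $\tilde{\mathbf h}=\mathbf h$.

The vector $\tilde{\mathbf h}$ has mean $\mathbf h$ and at most $s+2L$ nonzero entries. Because the atoms have unit norm,
$$\lambda\|\mathbf h\|^2\le\lambda\,\mathbb E\|\tilde{\mathbf h}\|^2\le\mathbb E\|\mathbf A\tilde{\mathbf h}\|^2\le\|\mathbf A\mathbf h\|^2+\frac{b'^2}L\le\|\mathbf A\mathbf h\|^2+\frac\lambda{19}\|\mathbf h\|^2,$$
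where the last inequality uses (5). Combining this with (15), we obtain
$$\sqrt2\,\|\mathbf h\|\le\frac u3+\frac{3\epsilon}{\sqrt\lambda}. \tag{16}$$

*Step 3: pruning.* If $|U|\le s$, then $T'=U$ and $\|\mathbf x_{S\setminus T'}\|\le\|\mathbf h\|$.

Otherwise, let $S^s$ be the set of indices with rank at most $s$. Put $P=S^s\setminus T'$ and $Q=T'\setminus S^s$. These sets have equal size, so the pruning rule gives $\|\mathbf z_P\|\le\|\mathbf z_Q\|$. Thus
$$\|\mathbf x_P\|\le\|\mathbf x_Q\|+\|\mathbf h_P\|+\|\mathbf h_Q\|\le\|\mathbf x_Q\|+\sqrt2\,\|\mathbf h\|.$$
Since $\|\mathbf x_Q\|\le t_s$, it follows that
$$\|\mathbf x_{S\setminus T'}\|^2=t_s^2-\|\mathbf x_Q\|^2+\|\mathbf x_P\|^2\le\big(t_s+\sqrt2\,\|\mathbf h\|\big)^2 .$$
In both cases, (16) yields (6). $\square$

## APPENDIX B
## PROOF OF THEOREM 2

The following construction is also used in Appendix C.

**Lemma 5.** *Let $0<\gamma\le1/2$. Let $W$ be a nonzero subspace of $\mathbb R^N$ or $\mathbb C^N$ whose elements satisfy*
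$$\sigma_s(\mathbf h)^2\ge\gamma\|\mathbf h\|^2,\qquad\|\mathbf h\|_\infty^2\le\|\mathbf h\|^2/3 .$$
*Let $\mathbf \Pi$ be the orthogonal projector onto $W^\perp$, and let $\mathbf D=\operatorname{diag}(\|\mathbf \Pi\mathbf e_j\|)$. Then $\mathbf A=\mathbf \Pi\mathbf D^{-1}$ has unit norm columns, and $\delta_s\le1-\gamma$.*

*Proof.* For every $\mathbf z$,
$$\|\mathbf \Pi\mathbf z\|^2=\|\mathbf z\|^2-\max_{\mathbf h\in W,\ \|\mathbf h\|=1}|\langle\mathbf z,\mathbf h\rangle|^2 .$$
Hence $2/3\le D_{jj}^2\le1$, and $\|\mathbf \Pi\mathbf z\|^2\ge\gamma\|\mathbf z\|^2$ whenever $\mathbf z$ is $s$-sparse. For such $\mathbf z$, we deduce that $\gamma\|\mathbf z\|^2\le\|\mathbf A\mathbf z\|^2\le\frac32\|\mathbf z\|^2$. A real matrix has the same RICs over $\mathbb R$ and over $\mathbb C$. $\square$

Write $w=1/\cos^2\Phi$.

*Part (i).* Choose an interval $(\theta,2\theta]$ that contains the largest possible number $p$ of the magnitudes. Let $E\subset S$ be the corresponding indices. Grouping the magnitudes at most $\xi_{k+1}$ into dyadic intervals gives $w_k\le p\sum_{j\ge0}4^{-j}$. Hence $p\ge3w/4$.

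Define $h_i=x_i$ on $E$. Set $h_i=\theta$ on $S\setminus E$ and on $p$ indices outside $S$, and $h_i=0$ elsewhere. Then $\mathbf x-\mathbf h$ is $K$-sparse and differs from $\mathbf x$. The vector $\mathbf h$ has $K+p$ nonzero entries, all with modulus in $[\theta,2\theta]$, and $\|\mathbf h\|^2\le5K\theta^2$.

We now compensate for the normalization in Lemma 5. The map $a\mapsto a\sqrt{1-a^2}$ is an increasing bijection from $[0,1/\sqrt3]$ to $[0,\sqrt2/3]$. For $0\le c\le\sqrt2/(6\theta)$, define $\mathbf u$ by
$$u_j\sqrt{1-|u_j|^2}=c\,h_j,\qquad|u_j|\le1/\sqrt3 .$$
Then $c|h_j|\le|u_j|\le\sqrt{3/2}\,c|h_j|$. At the largest value of $c$, we have $\|\mathbf u\|^2\ge K/18\ge1$. By continuity, some $c>0$ gives $\|\mathbf u\|=1$. For this value,
$$\frac{\sigma_K(\mathbf u)^2}{\|\mathbf u\|^2}\ge\frac23\cdot\frac p{5K}\ge\frac w{10K}.$$
Apply Lemma 5 with $W=\operatorname{span}(\mathbf u)$, $s=K$ and $\gamma=w/(10K)$. Since $\mathbf D\mathbf u=c\,\mathbf h$, the resulting dictionary satisfies $\mathbf A\mathbf h=\mathbf 0$.

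*Part (ii).* Suppose that $\mathbf A\mathbf x'=\mathbf A\mathbf x$ for a $K$-sparse $\mathbf x'\ne\mathbf x$. Let $\mathbf h=\mathbf x-\mathbf x'$, and let $T$ index its $K$ largest entries. Both $\mathbf h_T$ and $\mathbf h_{T^c}$ are $K$-sparse, so
$$\gamma\|\mathbf h_T\|^2\le\|\mathbf A_T\mathbf h_T\|^2=\|\mathbf A_{T^c}\mathbf h_{T^c}\|^2\le(2-\gamma)\|\mathbf h_{T^c}\|^2 .$$
Thus $\sigma_K(\mathbf h)^2\ge\beta\|\mathbf h\|^2$, where $\beta=\gamma/2$.

Let $\theta>0$ be the $K$-th largest modulus in $\mathbf h$. Then $\sigma_K(\mathbf h)^2=\sum_i\min(|h_i|^2,\theta^2)-K\theta^2$. With $f(a)=\min(a^2,1)-\beta a^2$, we obtain
$$\sum_if(|h_i|/\theta)\ge K .$$
The support of $\mathbf x'$ contributes at most $(1-\beta)K$ to this sum, and $h_i=x_i$ elsewhere. Therefore
$$\beta K\le\sum_{i=1}^K\max\{f(\xi_i/\theta),0\}.$$

By (2), the magnitudes at most $\theta$ contribute at most $w$. Those at least $\theta/\sqrt\beta$ contribute nothing. Each remaining magnitude contributes at most one. These lie in $\lceil\log_2(1/\beta)\rceil$ intervals of the form $(a,\sqrt2a]$, and by (2) each such interval contains at most $2w$ magnitudes. Hence
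$$\gamma K/2\le w\big(5+2\log_2(1/\gamma)\big),$$
which contradicts (10). $\square$

## APPENDIX C
## PROOF OF THEOREM 3

From the subspace $V$ in (11), we build a dictionary whose null space contains the difference between an unknown sparse signal and a known vector. The observation can then be computed without knowing the signal. The main difficulty is to bound the RIC. For this we use the fact that a sum of entries of $\mathbf v$ is either $0$ or at least $1$. Suitable centered block sums are therefore all bounded away from zero.

### A. Construction

Let $c_1=2000^{-2}$ and $\delta_0=1-c_1/32$. Let $\kappa$ be the largest multiple of $4$ not exceeding $c_1/\gamma$. Then $\kappa\ge32$ and $\kappa\ge c_1/(2\gamma)$. Set
$$\ell=\min\{\kappa,\lfloor1/(2\tau)\rfloor\},\qquad q=\kappa\ell,$$
with $\ell=\kappa$ if $\tau=0$. These integers are fixed, and $n$ tends to infinity through multiples of $q$. Put
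$$p=\frac n{2\ell},\qquad\bar K=\frac n4+\frac nq+p,\qquad N=n+\frac n\ell+\frac n4+p .$$

Define a linear map $\mathbf \Lambda:\mathbb R^n\to\mathbb R^N$. The image of $\mathbf g$ has four parts:

1. the vector $\mathbf g$ itself;
2. the $n/\ell$ sums of $\mathbf g$ over consecutive blocks of length $\ell$;
3. the $n/q$ sums over consecutive blocks of length $q$, each divided by $\kappa$ and repeated $q/4$ times;
4. $p$ zeros.

Each column of $\mathbf \Lambda$ has squared norm $2+q/(4\kappa^2)\le9/4$. The operator norm of $\mathbf \Lambda$ does not depend on $n$, because $\mathbf \Lambda$ acts separately and identically on blocks of length $q$.

Let $W=\mathbf \Lambda V$, and define $\mathbf \Pi$, $\mathbf D$ and $\mathbf A$ as in Lemma 5. Using the same four parts, set
$$\mathbf x_0=\Big(\tfrac1{2q}\mathbf 1,\ \ \tfrac1{2\kappa}\mathbf 1,\ \ (4^jn)_{1\le j\le n/4},\ \ (4^{-j})_{1\le j\le p}\Big),\qquad\mathbf x=\mathbf D(\mathbf x_0+\mathbf \Lambda\bar{\mathbf v}).$$
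The first part of $\mathbf D^{-1}\mathbf x$ is $\mathbf v$. Its second part consists of the sums of $\mathbf v$ over blocks of length $\ell$. Since $\mathbf \Lambda\bar{\mathbf v}\in W$,
$$\mathbf A\mathbf x=\mathbf \Pi\mathbf x_0 . \tag{17}$$
Thus $\mathbf A$, $\mathbf D$ and $\mathbf A\mathbf x$ can be computed from $V$ in polynomial time.

### B. Typical events

The following properties hold with probability tending to one.

**(P1)** The vector $\mathbf v$ has at most $n/(2q)$ nonzero entries, and $\|\mathbf \Lambda\bar{\mathbf v}\|\le2\sqrt{n/q}$.

**(P2)** $\|\mathbf \Lambda\mathbf G\|\le2\sqrt n$, and every row of $\mathbf G$ has norm at most $2\sqrt d$.

**(P3)** For all $\mathbf b\in\mathbb R^d$, all $\theta\in\mathbb R$ and all sets $I$ with $|I|\ge n/5$,
$$\|(\mathbf G\mathbf b+\theta\mathbf 1)_I\|\ge\sqrt n\,\|\mathbf b\|/100 .$$

Property (P1) follows from the law of large numbers over blocks of length $q$. Indeed, $\operatorname{Var}v_1\le7/(9q)$, so $\mathbb E\|\mathbf \Lambda\bar{\mathbf v}\|^2\le7n/(4q)$.

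For (P2), the Chevet–Gordon inequality [23] states that $\mathbb E\|\mathbf \Lambda\mathbf G\|\le\|\mathbf \Lambda\|_F+\|\mathbf \Lambda\|\sqrt d$. The right side is at most $(3/2+o(1))\sqrt n$. Gaussian concentration, with Lipschitz constant $\|\mathbf \Lambda\|$, gives the first claim. The second follows from a chi-square tail bound and a union bound over the rows.

For (P3), take $\|\mathbf b\|=1$, and note that (P2) implies $\|\mathbf G\|\le2\sqrt n$. If $|\theta|\ge7$, the left side is at least $(7/\sqrt5-2)\sqrt n\ge\sqrt n$.

Now fix $(\mathbf b,\theta)$ with $|\theta|\le7$. The entries of $\mathbf G\mathbf b+\theta\mathbf 1$ are independent, and each has modulus at most $1/20$ with probability at most $1/25$. By Hoeffding's inequality, at most $n/10$ entries are this small, except with probability $e^{-\Omega(n)}$. In that case, the norm on every admissible $I$ is at least $\sqrt{n/10}/20\ge\sqrt n/64$.

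Take a union bound over $(1/600)$-nets of the unit sphere and of $[-7,7]$. Their product can be chosen with $e^{O(d)}=e^{o(n)}$ points. Passing to an arbitrary $(\mathbf b,\theta)$ costs at most $3\sqrt n/600$. Since $1/64-1/200>1/100$, (P3) follows.

From now on, assume (P1)–(P3) and take $n$ large.

### C. The RIC

Write $\mathbf h\in W$ as $\mathbf h=a\mathbf \Lambda\bar{\mathbf v}+\mathbf \Lambda\mathbf G\mathbf b$, and let $\sigma=\sigma_{\bar K+1}(\mathbf h)$.

Delete the $\bar K+1$ largest entries of $\mathbf h$. The number of surviving coordinates of the first part that lie outside the support of $\mathbf v$ is at least
$$n-\frac n{2q}-\bar K-1\ge\frac n4-\frac{3n}{2q}-1\ge\frac n5 .$$
On these coordinates, $\mathbf h$ equals $\mathbf G\mathbf b-\frac a{2q}\mathbf 1$. By (P3),
$$\sqrt n\,\|\mathbf b\|\le100\,\sigma. \tag{18}$$

Every entry in the second part of $\mathbf \Lambda\bar{\mathbf v}$ has the form $\Sigma-1/(2\kappa)$, and every entry in the third part has the form $(\Sigma-1/2)/\kappa$. In both cases, $\Sigma$ is a sum of entries of $\mathbf v$, so $\Sigma=0$ or $\Sigma\ge1$. All these $n/\ell+n/4$ entries therefore have modulus at least $1/(2\kappa)$.

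After any $\bar K+1$ deletions, at least $n/(2\ell)-n/q-1\ge n/(4\ell)$ of them remain. Hence
$$\sigma_{\bar K+1}(\mathbf \Lambda\bar{\mathbf v})\ge\frac{\sqrt{n/q}}{4\sqrt\kappa}.$$
The function $\sigma_{\bar K+1}$ is $1$-Lipschitz. By (P2) and (18),
$$|a|\sqrt{n/q}\le4\sqrt\kappa\,\big(\sigma+2\sqrt n\,\|\mathbf b\|\big)\le804\sqrt\kappa\,\sigma. \tag{19}$$
Combining (P1), (P2), (18) and (19) gives
$$\|\mathbf h\|\le(1608\sqrt\kappa+200)\,\sigma\le2000\sqrt\kappa\,\sigma .$$
Thus $\sigma^2\ge(c_1/\kappa)\|\mathbf h\|^2\ge\gamma\|\mathbf h\|^2$.

By (P2), we also have $\|\mathbf h\|_\infty=O(|a|+\sqrt d\,\|\mathbf b\|)$, with a constant that depends only on $q$. By (18), (19) and $\sigma\le\|\mathbf h\|$, this is $O(\sqrt{d/n})\|\mathbf h\|=o(\|\mathbf h\|)$, uniformly on $W$. Lemma 5 now gives
$$\delta_{\bar K+1}\le1-\gamma=\delta .$$
In addition, $D_{jj}=1-o(1)$ uniformly in $j$.

### D. The decay of the signal

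Let $K$ be the number of nonzero entries of $\mathbf x$. By (P1), $n/4\le K\le\bar K\le n$. In particular, $\delta_{K+1}\le\delta$. In decreasing order, the magnitudes form three groups.

1. The third part gives $n/4$ magnitudes $(1+o(1))4^jn$. All later entries have total energy $O(n)$, so $w_k\le2$ in this group.
2. The first two parts give at most $n/q$ magnitudes, all in $[1/2,2\ell]$. In this group, $w_k\le n/q+1$.
3. The fourth part gives the $p$ magnitudes $4^{-j}$. In this group, $w_k\le16/15$.

Since $p\ge\tau n\ge\tau K$, the second condition in (12) holds. Since $1/\ell\le1/\kappa+4\tau$, we have for every $k$
$$w_k\le\frac{2n}q\le\frac{8K}\kappa\Big(\frac1\kappa+4\tau\Big)\le\frac{32}{c_1^2}\,\gamma(\gamma+\tau)K .$$
Thus (12) holds with $C=32/c_1^2$.

### E. The reduction

Suppose that an algorithm as in the theorem exists. Given $V$, compute $\mathbf A$ and the observation (17). Run the algorithm for each value $K\le\bar K$, stopping it at its polynomial time bound. For each output $\hat{\mathbf x}$, let $\mathbf v'$ be the first part of $\mathbf D^{-1}\hat{\mathbf x}$. Accept $\mathbf v'$ if it has at most $n/2$ nonzero entries and $\mathbf v'-\frac1{2q}\mathbf 1\in V$.

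For the correct $K$, the vector $\mathbf v$ is produced and accepted with probability at least $2/3$.

No other vector can be accepted. Suppose that $\mathbf v'$ is accepted, and write $\mathbf v'-\frac1{2q}\mathbf 1=a\bar{\mathbf v}+\mathbf G\mathbf b$. The vectors $\mathbf v$ and $\mathbf v'$ have at least $n/5$ common zeros, and $\mathbf G\mathbf b+\frac{1-a}{2q}\mathbf 1$ vanishes on them. Property (P3) forces $\mathbf b=\mathbf 0$, and then $a=1$.

We have therefore recovered $\mathbf v$ in polynomial time with probability at least $2/3-o(1)$, for infinitely many $n$. This contradicts Hypothesis 1. $\square$

## APPENDIX D
## PROOF OF LEMMA 4

Let $\zeta=\bar v_1/\sqrt{\operatorname{Var}v_1}$, and let $H_j$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. Conditionally on a uniform unit vector $\mathbf u\in\mathbb R^{d+1}$ and on independent copies $\zeta_i$ of $\zeta$, the rows of $\mathbf Y$ are independent with laws $\mathcal N(\zeta_i\mathbf u,\mathbf I-\mathbf u\mathbf u^T)$. For this model, [20, Lemma 6.4] states that the square of the supremum in Lemma 4 equals
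$$\sum_{j=0}^\Delta\mathbb E\big[\langle\mathbf u,\mathbf u'\rangle^j\big]\sum_{\alpha\in\mathbb N^n,\ |\alpha|=j}\ \prod_{i=1}^n\big(\mathbb EH_{\alpha_i}(\zeta)\big)^2, \tag{20}$$
where $\mathbf u'$ is an independent copy of $\mathbf u$.

The variable $\zeta$ is centered and has unit variance, so $\mathbb EH_1(\zeta)=\mathbb EH_2(\zeta)=0$. Only multi-indices whose nonzero entries are all at least $3$ contribute. For $3\le j\le n$, there are at most $2^j(3en/j)^{j/3}$ of these with $|\alpha|=j$.

The Hermite recurrence gives $|H_j(\zeta)|\le B^j$, where $B=1+\sup|\zeta|$ depends only on $q$. The moments of a spherical coordinate satisfy $0\le\mathbb E[\langle\mathbf u,\mathbf u'\rangle^j]\le(j/d)^{j/2}$. Hence (20) lies between $1$ and
$$1+\sum_{j=3}^\Delta\Big[2B^2(3e)^{1/3}\Big(\frac{jn^2}{d^3}\Big)^{1/6}\Big]^j .$$
Since $\Delta=o(d^3/n^2)$, the bracket tends to zero uniformly in $j\le\Delta$, and the sum is $o(1)$. $\square$

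## REFERENCES

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] S. Chen, S. A. Billings, and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *Int. J. Control*, vol. 50, no. 5, pp. 1873–1896, 1989.

[3] J. Kim, J. Wang, and B. Shim, "Optimal restricted isometry condition of normalized sampling matrices for exact sparse recovery with orthogonal least squares," *IEEE Trans. Signal Process.*, vol. 69, pp. 1521–1536, 2021.

[4] T. T. Cai and A. Zhang, "Sharp RIP bound for sparse signal and low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, vol. 35, 2013.

[5] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571, 2020.

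[7] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[8] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, pp. 459–470, 2016.

[9] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071, 2020.

[10] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sci.*, vol. 3, 2010.

[11] J. Bosse, "A signal dependent analysis of orthogonal least squares based on the restricted isometry property," *IEEE Trans. Signal Process.*, vol. 71, pp. 1574–1585, 2023.

[12] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

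[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *Proc. COLT*, 2024.

[14] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," in *Proc. COLT*, 2024.

[15] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[16] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[17] N. B. Karahanoglu and H. Erdogan, "Compressed sensing signal recovery via forward–backward pursuit," *Digital Signal Process.*, vol. 23, 2013.

[18] J.-L. Bouchot, S. Foucart, and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

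[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

[20] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[21] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, 1996.

[22] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

[23] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.
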